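# The Price of Drift in Anytime Safe Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Betting PAC (B-PAC) reasoning accepts a cheap model's answer when its uncertainty score lies below a threshold certified by a betting test. On i.i.d. data, all thresholds can be tested for the price of one. On drifting data, the known guarantee pays for each threshold, and its authors advise dropping this correction in practice. We ask how much correction is really needed. For B-PAC's own bets, no correction independent of the grid suffices. For rules that depend only on the number of audited errors, such as mixture bets, the price is about $2/\epsilon$, where $\epsilon$ is the risk tolerance, even with a continuum of thresholds. We identify one stream that is least favourable for all such rules, prove a finite-sample bound, and show that the leading constant 2 is sharp. The main tool is a Ville-type inequality, valid for every stopping boundary, for samples from which observations are also deleted.

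## 1 Introduction

A router saves computation by answering easy queries with a non-thinking model. B-PAC reasoning (Yu et al., 2026) makes this safe by keeping a wealth process for each of $N$ candidate thresholds. On i.i.d. data it certifies thresholds in increasing order once their wealth reaches $1/\alpha$. No multiplicity correction is needed, because every failure passes through the same threshold, namely the smallest unsafe one.

Under drift, the smallest unsafe threshold moves. Theorem 5.1 of Yu et al. therefore requires wealth $N/\alpha$ under a uniform prior, and their grid has $N=1001$. On empirical grounds, they nevertheless recommend the uncorrected rule. This raises a question: *by how much can drift inflate the failure probability of fixed-sequence betting?*

Let $\rho$ be the exploration probability, and put $\theta=\epsilon/(1-\rho)$ and $k=\lceil1/\theta\rceil$. We allow any stream that does not react to the router's coins. Our contributions are as follows.

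1. For all rules based on counts of audited errors, one stream is exactly least favourable. On it, the cheap model is always wrong and grows steadily more confident.
2. Drift multiplies the failure probability of any such rule by at most $4k-2$. As the level tends to zero, the worst factor lies between $2/\theta-1$ and $2k$. At $\epsilon=0.08$ and $\rho=0.05$, the values used by Yu et al., a factor of 46 always suffices, and the limiting factor lies in $[22.75,24]$.
3. The recommended uncorrected version of B-PAC has no such guarantee. On suitable deterministic streams, its failure probability tends to one as the grid is refined.

## 2 Problem Setup

Query $t$ has an uncertainty score $U_t\in[0,1]$ and a loss $l_t\in\{0,1\}$. We call it an *error* if $l_t=1$, meaning that the two models disagree. Section 5 treats bounded losses.

The router draws i.i.d. *audit coins* $\xi_t\sim\mathrm{Bernoulli}(\rho)$. It calls the thinking model, and so observes $l_t$, when $U_t\ge\hat u_{t-1}$ or $\xi_t=1$. Thresholds lie in a set $\mathcal U$, which is either $[0,1]$ or a finite grid containing 0. The risk of threshold $u$ at time $t$ is

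$$L_t(u)=\frac{1-\rho}{t}\sum_{i\le t}l_i\,\mathbb I\{U_i<u\}.$$

For a deterministic stream and constant bets, this is the non-stationary risk of Yu et al.

**Definition 2.1 (Safety under drift).** A rule is *$(\epsilon,\alpha)$-safe under drift* if, for every deterministic stream,

$$\mathbb P(\exists t:L_t(\hat u_t)>\epsilon)\le\alpha .$$

**Remark 2.2 (Data assumption).** By conditioning, the definition covers any random stream independent of the coins, however dependent or non-stationary. Some such restriction is necessary. By the bisection attack of Ben-Eliezer and Yogev (2020), a stream that sees past coins can place all unaudited errors below all audited ones.

We assume $0<\epsilon<1-\rho<1$ and write

$$n_t=\lfloor\theta t\rfloor+1 .$$

Thus $L_t(u)>\epsilon$ exactly when at least $n_t$ of the first $t$ queries are errors with score below $u$.

## 3 Count-Based Betting

Let $A_t(u)=\sum_{i\le t}\xi_il_i\mathbb I\{U_i<u\}$ be the number of audited errors below $u$.

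**Definition 3.1 (Count rule).** Given any deterministic boundary $g=(g_t)_{t\ge1}$, the *count rule* sets

$$\hat u_t=\max\{u\in\mathcal U:A_t(u)\le g_t\},$$

with $\hat u_t=0$ if the set is empty. With $S_n=\xi_1+\dots+\xi_n$, its *steady level* is

$$a(g)=\mathbb P(\exists t:S_{n_t}\le g_t).$$

The steady level is the failure probability without drift, on a barely unsafe stream that has a single score and exactly $n_t$ errors by time $t$. An ordinary sequential test of one threshold controls it.

The main example is the B-PAC wealth, computed from audited queries and mixed over constant bets. Let $M=(1-\rho)/\rho$, let $\mu$ be a probability measure on $[0,1/(M-\epsilon)]$, and set

$$K_t(u)=\int\prod_{i\le t}\Big(1+\lambda\big(\epsilon-M\xi_il_i\mathbb I\{U_i<u\}\big)\Big)\,\mu(d\lambda).\tag{1}$$

**Lemma 3.2 (Mixture bets).** Fixed-sequence testing with the criterion $K_t(u)\ge1/\delta$ is a count rule with $a(g)\le\delta$.

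## 4 Theoretical Analysis

We first find the worst stream and bound its effect. We then show that the bound is sharp and that it fails for plug-in bets. Proofs are in Appendix A.

### 4.1 Safety of Count Rules

Define a sliding window, its sum and its crossing probability by

$$R_t=\{t-n_t+1,\dots,t\},\qquad W_t=\sum_{i\in R_t}\xi_i,\qquad p(g)=\mathbb P(\exists t:W_t\le g_t).$$

**Theorem 4.1 (Least favourable stream).** On every deterministic stream, the count rule fails with probability at most $p(g)$. For $\mathcal U=[0,1]$, equality holds on the stream $l_t=1$, $U_t=1/(t+1)$.

The worst drift therefore turns a cumulative test into a scan over the most recent $\theta$-fraction of the data. The next theorem compares the two without any assumption on the boundary.

**Theorem 4.2 (Ville's inequality with deletions).** Suppose that $a(g)\le\delta$, where $\delta>0$.

(i) We have $p(g)\le(4k-2)\,\delta$. This holds for i.i.d. real variables $\xi_i$ with any law.

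(ii) There is a constant $C_\rho$, depending only on $\rho$, such that for $4k\delta<1$,

$$p(g)\le2k\delta\left(1+\frac{C_\rho}{\sqrt{\log(1/(4k\delta))}}\right).$$

Combining Lemma 3.2 with these theorems gives a rule that needs no grid.

**Corollary 4.3 (Safety).** For every $\mu$ and $\mathcal U$, fixed-sequence testing with the criterion $K_t(u)\ge(4k-2)/\alpha$ is $(\epsilon,\alpha)$-safe under drift.

### 4.2 Sharpness of the Correction

The smallest correction that works for all count rules at level $\delta$ is

$$\Gamma(\delta)=\delta^{-1}\sup\{p(g):a(g)\le\delta\}.$$

**Theorem 4.4 (Price of drift).**

$$\frac2\theta-1\le\liminf_{\delta\to0}\Gamma(\delta)\le\limsup_{\delta\to0}\Gamma(\delta)\le2\Big\lceil\frac1\theta\Big\rceil .$$

**Betting explanation.** Without drift, the relevant sample gains $\theta$ coins per round. On the worst stream it gains one coin and loses $1-\theta$. A deletion moves the wealth as much as an insertion does, so the wealth fluctuates $(2-\theta)/\theta$ times as fast.

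### 4.3 Failure of Plug-in Bets

We recall B-PAC with constant exploration on a grid $0=u_1<\dots<u_N=1$. Let $\omega_t$ indicate a call to the thinking model, and let $\pi_t\in\{\rho,1\}$ be its probability. For each threshold, put

$$D_t=\epsilon-\frac{(1-\rho)l_t\omega_t\mathbb I\{U_t<u\}}{\pi_t},\qquad \Sigma_t=\sum_{i\le t}D_i,\qquad V_t=1+\sum_{i\le t}D_i^2 .$$

The bet is $\lambda_t=\min\{(\Sigma_{t-1}/V_{t-1})_+,\,c/\max(\epsilon,M-\epsilon)\}$ with $c\in(0,1)$, and the wealth is $\prod_{i\le t}(1+\lambda_iD_i)$. The uncorrected rule selects the largest $u_j$ such that $u_1,\dots,u_j$ all have wealth at least $1/\alpha$. Yu et al. measure risk by the version $L_t^\lambda(u)$ of $L_t(u)$ in which round $i$ has weight proportional to $\lambda_i(u)$.

**Theorem 4.5 (No grid-free correction).** For every $\alpha\in(0,1)$ there is $q_0=q_0(\alpha,\epsilon,\rho)>0$ with the following property. For each grid there is a deterministic stream on which, with probability at least $1-(1-q_0)^{N-1}$, the uncorrected rule has $L_t(\hat u_t)>\epsilon$ and $L^\lambda_t(\hat u_t)>\epsilon$ at some time $t$.

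A plug-in bettor stays out of the game while its record is poor. The stream can therefore keep each threshold's capital intact and give the thresholds their chances one after another.

## 5 Extensions to Bounded Losses

Let $l_t\in[0,1]$, and let $\rho_t>0$ be any deterministic schedule, such as one with a warm-up stage. Draw $\Xi_t\sim\mathrm{Poisson}(\rho_t)$ and audit the query if $\Xi_t\ge1$, which has probability at most $\rho_t$. Record $\zeta_t\sim\mathrm{Binomial}(\Xi_t,l_t)$. For a probability measure $\mu$ on $(0,1]$, set

$$\tilde K_t(u)=\int z^{\sum_{i\le t}\zeta_i\mathbb I\{U_i<u\}}\exp\Big((1-z)\,\epsilon\sum_{i\le t}\rho_i\Big)\mu(dz).$$

**Theorem 5.1 (Safety).** On every deterministic stream, with probability at least $1-(4\lceil1/\epsilon\rceil-2)\delta$, all $t$ and $u$ with $\tilde K_t(u)\ge1/\delta$ satisfy

$$\sum_{i\le t}\rho_il_i\mathbb I\{U_i<u\}\le\epsilon\sum_{i\le t}\rho_i .$$

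## 6 Related Work

**Anytime risk control.** Xu et al. (2024) prove that uncorrected fixed-sequence betting with importance weights is valid on i.i.d. data. Yu et al. (2026) use it for routing and add the corrected rule for non-stationary data. Khosravi and Huo (2026) handle drift by restarting in epochs, under a declared bound on how far the safe frontier moves. Mixtures of constant bets go back to Cover (1991); see also Waudby-Smith and Ramdas (2024).

**Uniformity over time and thresholds.** Howard and Ramdas (2022) give time-uniform quantile bounds for i.i.d. data. Mineiro and Howard (2023) allow arbitrary dependence through a union bound over finer and finer grids, with widths that depend on smoothness. For fixed streams, Ben-Eliezer and Yogev (2020, Theorem 1.4) obtain a grid-free guarantee for reservoir sampling, up to an unspecified constant, by applying VC bounds at checkpoints. Our results differ in two ways.

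1. They apply to every boundary, including iterated-logarithm boundaries, and change only its level.
2. They give the exact worst stream and the sharp leading constant.

**Hitting probabilities.** Theorem 4.1 is a discrete comparison in the spirit of Slepian (1962). Bounding hitting probabilities by Dirichlet energies is classical, and our proof draws on Kipnis and Varadhan (1986), Lyons and Zheng (1988), and Gaudillière and Landim (2014). Benjamini et al. (2003) study how resampling coins at random times affects properties of a random sequence. Our lower bound uses the sojourn-time method described by Aldous (1989).

## 7 Conclusion

For count-based rules, drift costs a factor of about $2/\epsilon$ in the failure probability, whatever the number of thresholds. For B-PAC's plug-in bets, the cost is unbounded.

**Broader applications.** The proofs use only the ordering of the scores. They also give one-sided confidence sequences for a running quantile of any fixed stream observed through Bernoulli sampling.

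**Limitation.** Like Theorem 5.1 of Yu et al., our guarantee concerns the current threshold's risk on the queries seen so far. Unlike that theorem, it excludes reactive streams and uses only audited labels. Whether the other observed labels can be used at the same price is open. The bounds in Theorem 4.4 differ by one when $1/\theta$ is an integer, and by less than three in general. They describe the worst count rule, and a particular rule may pay less.

## Appendix A Technical Proofs

### A.1 Preliminary Lemmas

Call $t$ a *swap time* if $n_{t+1}=n_t$, and a *growth time* otherwise. In both cases the window gains $t+1$. At a swap time it also loses $o_t=\min R_t$. Each value of $n_t$ occurs at most $k$ times, of which at most $k-1$ are swap times.

Let $E_i$ denote averaging over $\xi_i$, and let $\nabla_i=\mathrm{Id}-E_i$. These are commuting orthogonal projections of $L^2(\mathbb P)$, whose norm and inner product we use throughout.

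In this subsection, suppose that $a(g)\le\delta$ and that $g_t=-\infty$ after some growth time $T$. Define

$$b_n=\max\{g_t:n_t=n\},\qquad h_n(x)=\mathbb P(\exists m\ge n:x+S_m-S_n\le b_m),$$

$$H_t=h_{n_t}(W_t),\qquad v_n=\|\nabla_nh_n(S_n)\|^2 .$$

Then $h_n(x)\ge\mathbb Eh_{n+1}(x+\xi_1)$ and $\mathbb EH_t\le\delta$. Also $H_t=1$ when $W_t\le g_t$, and $H_t=0$ for $t>T$. By symmetry, $\|\nabla_iH_t\|^2=v_{n_t}$ for every $i\in R_t$.

**Lemma A.1.** We have $\sum_nv_n\le2\delta$. Consequently,

$$\sum_{t\text{ swap}}v_{n_t}\le2(k-1)\delta,\qquad\sum_tv_{n_t}\le2k\delta .$$

*Proof.* Put $\Psi_n=h_n(S_n)$ and $\Psi_0=\mathbb E\Psi_1\le\delta$. This is a supermartingale with values in $[0,1]$. The function $\phi(x)=2x-x^2$ is increasing and nonnegative there, so

$$\mathbb E\phi(\Psi_n)=\mathbb E\phi(E_n\Psi_n)-v_n\le\mathbb E\phi(\Psi_{n-1})-v_n .$$

Summing gives $\sum_nv_n\le\phi(\Psi_0)\le2\delta$. ∎

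Fix a block of times $B=[r,s]$, and let $B^\circ$ be its set of swap times. Let $G_t$ indicate that $W_{t'}\le g_{t'}$ for some $t'\in B$ with $t'\le t$, and put $p_B=\mathbb EG_s$. Call $\sigma$-fields $\mathcal G_r,\dots,\mathcal G_{s+1}$ *admissible* if

$$\sigma(W_t,\xi_{o_t})\subseteq\mathcal G_t\subseteq\sigma(\xi_i:i\in R_t),\qquad\mathcal G_{t+1}\subseteq\mathcal G_t\vee\sigma(\xi_{t+1}).$$

**Lemma A.2.** For admissible $\sigma$-fields, $F_t=\mathbb E[G_t\mid\mathcal G_t]$ satisfies

$$p_B\le\mathbb EH_r-\mathbb EH_{s+1}+\sum_{t\in B^\circ}\langle F_t,\nabla_{o_t}H_t\rangle+\langle F_{s+1},H_{s+1}\rangle,\tag{2}$$

$$\sum_{t\in B^\circ}\big(\|\nabla_{o_t}F_t\|^2+\|\nabla_tF_t\|^2\big)+\|F_{s+1}\|^2\le2p_B.\tag{3}$$

*Proof.* Since $H_t=1$ at the first crossing, summation by parts gives

$$p_B=\sum_{t\in B}\mathbb E[(G_t-G_{t-1})H_t]=\sum_{t\in B}\mathbb E[G_t(H_t-H_{t+1})]+\mathbb E[G_sH_{s+1}].$$

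At a growth time, $H_t-E_{t+1}H_{t+1}\ge0$, so the summand is at most $\mathbb EH_t-\mathbb EH_{t+1}$. At a swap time, $E_{t+1}H_{t+1}=E_{o_t}H_t$. Then $\mathbb EH_t=\mathbb EH_{t+1}$, and the summand equals $\mathbb E[G_t\nabla_{o_t}H_t]$. Now $\nabla_{o_t}H_t$ is $\mathcal G_t$-measurable, $H_{s+1}$ is $\mathcal G_{s+1}$-measurable, and $G_{s+1}=G_s$. This proves (2).

For (3), put $F_{r-1}=0$. Admissibility and the independence of $\xi_t$ from the past give $\mathbb E[G_{t-1}F_t]=\mathbb E[F_{t-1}F_t]$. As $F_t\le1$,

$$\|F_t\|^2-\langle F_{t-1},F_t\rangle=\mathbb E[(G_t-G_{t-1})F_t]\le\mathbb E[G_t-G_{t-1}].$$

Summing over $r\le t\le s+1$ yields

$$\sum_{t=r}^{s+1}\|F_t-F_{t-1}\|^2+\|F_{s+1}\|^2\le2p_B .$$

The projection $\nabla_t$ maps $F_t-F_{t-1}$ to $\nabla_tF_t$. If $t-1$ is a swap time, then $F_t$ does not depend on $\xi_{o_{t-1}}$, so the projection $\nabla_{o_{t-1}}E_t$ maps the same difference to $-\nabla_{o_{t-1}}F_{t-1}$. The two projections have orthogonal ranges, and Bessel's inequality gives (3). ∎

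**Lemma A.3.** Let $f\ge0$ be a function of finitely many Bernoulli$(\rho)$ coins, with $\mathbb Ef\le x<\eta$ and $x>0$. For a constant $C$ depending only on $\rho$,

$$\|(f-\eta)_+\|^2\le\frac{C}{\log(\eta/x)}\sum_i\|\nabla_if\|^2 .$$

*Proof.* The logarithmic Sobolev inequality on the biased cube (Boucheron et al., 2013, Theorem 5.2) states that $\mathrm{Ent}(\psi^2)\le C\sum_i\|\nabla_i\psi\|^2$ for every $\psi$, in every dimension. Take $\psi=(f-\eta)_+$. Jensen's and Markov's inequalities give

$$\mathrm{Ent}(\psi^2)\ge\|\psi\|^2\log\frac1{\mathbb P(\psi\ne0)}\ge\|\psi\|^2\log\frac\eta x .$$

Finally, $\|\nabla_i\psi\|\le\|\nabla_if\|$, since a contraction cannot increase a conditional variance. ∎

### A.2 Proof of Lemma 3.2

The integrand of (1) equals $(1+\lambda\epsilon)^tz_\lambda^{A_t(u)}$, where $z_\lambda=1-\lambda M/(1+\lambda\epsilon)\in[0,1]$. Hence $K_t(u)$ is a non-increasing function of $A_t(u)$, and fixed-sequence testing is a count rule.

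Let $m_\lambda=\mathbb Ez_\lambda^{\xi_1}\in(0,1]$. Since $\rho M=\epsilon/\theta$, the weighted AM–GM inequality gives

$$(1+\lambda\epsilon)\,m_\lambda^\theta=(1+\lambda\epsilon)^{1-\theta}(1+\lambda\epsilon-\lambda\epsilon/\theta)^\theta\le1 .$$

Thus $(1+\lambda\epsilon)^t\le m_\lambda^{-n_t}$. If $S_{n_t}\le g_t$, the mean-one martingale $\int z_\lambda^{S_n}m_\lambda^{-n}\mu(d\lambda)$ therefore reaches $1/\delta$ at $n=n_t$. Ville's inequality completes the proof. ∎

### A.3 Proof of Theorem 4.1

It suffices to treat a finite horizon.

**Step 1: Reduction to sets.** At time $t$, list the errors so far by increasing score, breaking ties by arrival. Append a fixed infinite list of dummy items with their own independent coins. Let $Q_t$ be the first $n_t$ items.

If the rule fails at time $t$, then $Q_t$ consists of errors below $\hat u_t$, so $\sum_{i\in Q_t}\xi_i\le g_t$. Call this a crossing. Each round adds at most one item to the list, so $|Q_{t+1}\setminus Q_t|\le1$. When $Q_{t+1}=Q_t$, regard one item as deleted and reinserted. Every step then inserts exactly one item.

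We transform $(Q_t)$ into $(R_t)$ without increasing the probability of no crossing.

**Step 2: Fresh insertions.** Suppose the item $x$ inserted at time $t$ has appeared before. From time $t$ on, replace it by a new item $y$. Given the other coins, the indicator of no crossing changes from $f_1(\xi_x)f_2(\xi_x)$ to $f_1(\xi_x)f_2(\xi_y)$, with $f_1,f_2$ non-decreasing. By Chebyshev's association inequality, its mean does not increase. After doing this at each step in turn, the item inserted at time $t$ is always new, and we name it $t$.

**Step 3: Oldest first.** Take the first swap time $t$ at which the deleted item $y$ is not the oldest item $x$ of $Q_t$. Replace $x$ by $y$ in all later sets. Given the other coins, the indicator of no crossing changes from

$$f_1(\xi_x)\,f_3(\xi_x+\xi_y)\,f_2(\xi_x)\quad\text{to}\quad f_1(\xi_x)\,f_3(\xi_x+\xi_y)\,f_2(\xi_y).$$

Here the non-decreasing indicators $f_1,f_3,f_2$ cover the times before, during and after the original lifetime of $y$. By exchangeability, the mean decreases by

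$$\tfrac12\,\mathbb E\big[f_3(\xi_x+\xi_y)\,(f_1(\xi_x)-f_1(\xi_y))\,(f_2(\xi_x)-f_2(\xi_y))\big]\ge0 .$$

Repeating this step produces $(R_t)$ and proves the bound.

On the stream $l_t=1$, $U_t=1/(t+1)$, the queries below the threshold $1/(t-n_t+1)$ are exactly those in $R_t$. Hence the rule fails whenever $W_t\le g_t$. ∎

### A.4 Proof of Theorem 4.2

By monotone convergence, we may truncate $g$ as in A.1. Write $p=p(g)$.

**Part (i).** Take $B=[1,T]$ and $\mathcal G_t=\sigma(\xi_i:i\in R_t)$. We have $H_{T+1}=0$ and $\langle F_t,\nabla_{o_t}H_t\rangle=\langle\nabla_{o_t}F_t,\nabla_{o_t}H_t\rangle$. Lemmas A.1 and A.2 and Cauchy–Schwarz give

$$p\le\delta+\sqrt{2p}\,\sqrt{2(k-1)\delta}\le\delta+\frac p2+2(k-1)\delta .$$

This is the claim. Neither lemma used the law of the coins.

**Part (ii).** Part (i) discarded the terms $\|\nabla_tF_t\|^2$ in (3). We recover them by symmetrizing within short blocks.

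Put $\Lambda=\log(1/(4k\delta))$, and let $C$ denote constants depending only on $\rho$. By (i), we may assume that $\Lambda$ exceeds any such constant. In particular $\delta<(1-\rho)^{16}$, which forces $g_t<0$ whenever $n_t\le16$.

**Step 1: Blocks.** Let $r_1$ be the first time with $n_t=16$. Given $r_j$, put $m_j=n_{r_j}$, and let $r_{j+1}$ minimize $v_{n_t}$ over the integers $t\in(r_j+m_j/8,\,r_j+m_j/4]$. Stop once $r_{j+1}>T$. These ranges are disjoint, and each contains at least $m_j/16$ integers. By Lemma A.1,

$$\sum_jm_jv_{m_{j+1}}\le32k\delta.\tag{4}$$

Let $B_j=[r_j,r_{j+1}-1]$ and $\bar p=\sum_jp_{B_j}$. Then $p\le\bar p<\infty$, and (i) gives $p_{B_j}\le e^{-\Lambda}$.

**Step 2: Symmetrization.** Fix a block $B=[r,s]$ and put $m=n_r$. For $r\le t\le s+1$, split $R_t$ into

$$O_t=\{i\in R_t:i\le r-\lfloor m/2\rfloor\},\qquad O'_t=R_t\setminus O_t .$$

Both parts have at least $m/4$ elements, and $n_t\le2m$. Also $o_t\in O_t$ and $t\in O'_t$.

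Let $\mathcal G_t$ be generated by the individual coins in $O_t$ and the sum of the coins in $O'_t$. These $\sigma$-fields are admissible. The function $F_t$ is symmetric in the coins of $O'_t$ by construction. It is symmetric in those of $O_t$ because they belong to every window $R_r,\dots,R_t$. Therefore

$$\langle F_t,\nabla_{o_t}H_t\rangle-\langle F_t,\nabla_tH_t\rangle=\langle F_t,\Delta_t\rangle,\qquad\Delta_t=\sum_{i\in O_t}\frac{\nabla_iH_t}{|O_t|}-\sum_{i\in O'_t}\frac{\nabla_iH_t}{|O'_t|}.$$

The Gram matrix of $(\nabla_iH_t)_{i\in R_t}$ has diagonal entries $v_{n_t}$ and a common off-diagonal entry $w=\|\nabla_i\nabla_{i'}H_t\|^2\ge0$. Hence

$$\|\Delta_t\|^2=(v_{n_t}-w)\big(|O_t|^{-1}+|O'_t|^{-1}\big)\le8v_{n_t}/m .$$

It follows that

$$\langle F_t,\nabla_{o_t}H_t\rangle\le\tfrac12\sqrt{v_{n_t}}\Big(\|\nabla_{o_t}F_t\|+\|\nabla_tF_t\|+\sqrt{8/m}\,\|F_t\|\Big).\tag{5}$$

Sum (5) over all blocks and their swap times. By (3), Lemma A.1 and Cauchy–Schwarz, its first two terms contribute at most $\sqrt{2(k-1)\delta\bar p}$.

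**Step 3: Error terms.** Blocks with $p_B=0$ contribute nothing. For the others, apply Lemma A.3 to $F_t$ with $x=p_B$ and $\eta=p_B^{3/4}$. Using the two symmetries of $F_t$, we get

$$\|F_t\|^2\le2p_B^{3/2}+\frac{Cm}\Lambda\big(\|\nabla_{o_t}F_t\|^2+\|\nabla_tF_t\|^2\big).$$

A block has at most $m/4$ times, so (3) gives $\sum_{t\in B^\circ}\|F_t\|^2/m\le Cp_B/\Lambda$. The third term of (5) therefore contributes at most $C\sqrt{k\delta\bar p/\Lambda}$ in total.

Next apply Lemma A.3 to $H_{r_{j+1}}$ with $x=\delta$ and $\eta=\sqrt\delta$. This gives

$$\|(H_{r_{j+1}}-\sqrt\delta)_+\|^2\le Cm_jv_{m_{j+1}}/\Lambda .$$

By (3) and (4), the final terms of (2) sum to at most $\sqrt\delta\,\bar p+C\sqrt{k\delta\bar p/\Lambda}$.

**Step 4: Conclusion.** Sum (2) over the blocks. The terms $\mathbb EH_r-\mathbb EH_{s+1}$ telescope, and $\sqrt\delta\le\Lambda^{-1/2}$. Thus

$$\bar p\le\delta+\sqrt{2(k-1)\delta\bar p}+\frac C{\sqrt\Lambda}(k\delta+\bar p)\le k\delta+\frac{\bar p}2+\frac C{\sqrt\Lambda}(k\delta+\bar p).$$

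Rearranging proves (ii). ∎

### A.5 Proof of Theorem 4.4

The upper bound follows from Theorem 4.2(ii). For the lower bound, write $\delta=e^{-\beta}$ and $q=1-\theta$.

**Step 1: Brownian limit.** For $z\in(0,1)$, define $g_t$ by $z^{g_t}(1-\rho+\rho z)^{-n_t}=e^\beta$. Ville's inequality gives $a(g)\le\delta$.

As $z\uparrow1$, the i.i.d. variables $\xi_i\log z-\log(1-\rho+\rho z)$ have variance $\sigma^2\to0$ and mean $-(\tfrac12+o(1))\sigma^2$. By Donsker's theorem, their partial sums on the time scale $\sigma^{-2}$ converge to a Brownian motion $Z$ with drift $-1/2$. Put

$$Y_t=Z_t-Z_{qt},\qquad t_0=\frac{2\beta-\beta^{2/3}}\theta,\qquad t_1=\frac{2\beta+\beta^{2/3}}\theta .$$

Take $\beta$ so large that $qt_1<t_0$, and let $\tau$ be the first $t\ge t_0$ with $Y_t\ge\beta$. The maximum of $Y$ on $[t_0,t_1]$ has no atoms, because it equals $Z_{t_0}-Z_{qt_1}$ plus an independent variable. Hence

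$$\delta\,\Gamma(\delta)\ge\mathbb P(\tau\le t_1).$$

**Step 2: Mean sojourn time.** Let $J=\int_{t_0}^{t_1}\mathbb I\{Y_t>\beta\}\,dt$. The normal tail $\bar\Phi$ satisfies $\int_0^\infty\bar\Phi(x\sqrt w)\,dw=1/(2x^2)$. Since $Z$ reaches $\beta$ with probability $e^{-\beta}$, we get $\int_0^\infty\mathbb P(Z_v>\beta)\,dv=2e^{-\beta}$. Moreover,

$$\mathbb P(Z_v\ge\beta)\le e^{-\beta}\exp\big(-(\beta-v/2)^2/(2v)\big).\tag{6}$$

So the range $|v-2\beta|>\beta^{2/3}$ contributes $o(e^{-\beta})$ as $\beta\to\infty$. As $Y_t$ has the law of $Z_{\theta t}$,

$$\mathbb EJ=(2+o(1))\,e^{-\beta}/\theta .$$

**Step 3: Sojourn after a crossing.** Fix $\eta\in(0,1)$, and consider the event

$$\mathcal B=\{Y_{t_0}\ge\beta\}\cup\Big\{\max_{t_0\le t\le t_1}(Z_t-Z_{t_0})>\eta\beta\Big\}.$$

Its first part is bounded by (6). Its second has probability at most $\exp(-\theta\eta^2\beta^{4/3}/4)$. Thus $\mathbb E[J;\mathcal B]\le(t_1-t_0)\mathbb P(\mathcal B)=o(e^{-\beta})$.

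Let $\mathcal H_t$ be generated by $Y_{t_0}$ and by the increments of $Z$ on $[t_0,t]$ and on $[qt_0,qt]$. On $\{\tau\le t_1\}$, condition on $\mathcal H_\tau$. By the strong Markov property, the increments of $Z$ after $\tau$ are fresh. Those on $[q\tau,t_0]$ form an independent Brownian bridge with total increment $Y_\tau-(Z_\tau-Z_{t_0})$.

The $\mathcal H_\tau$-event $\{\tau\le t_1,\ Y_\tau=\beta,\ Z_\tau-Z_{t_0}\le\eta\beta\}$ contains $\{\tau\le t_1\}\setminus\mathcal B$. On it, the bridge has slope at least $(1-\eta)/2$, since its length is at most $\theta t_0\le2\beta$. For $\tau+w\le t_1$, the variable $Y_{\tau+w}-\beta$ is then conditionally Gaussian, with mean at most $-(1-\eta)(1+q)w/2$ and variance at most $(1+q)w$. On this event, therefore,

$$\mathbb E[J\mid\mathcal H_\tau]\le\frac2{(1-\eta)^2(1+q)} .$$

Comparing with Step 2 gives

$$\mathbb P(\tau\le t_1)\ge(1-o(1))(1-\eta)^2\,\frac{1+q}\theta\,e^{-\beta}.$$

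Let $\beta\to\infty$ and then $\eta\to0$. ∎

### A.6 Proof of Theorem 4.5

Put $d=1-\rho-\epsilon>0$. We build phases $j=2,\dots,N$. We maintain the invariant that, on every history before phase $j$, the thresholds $u_j,\dots,u_N$ have always had $\Sigma_t\le0$. They have then never bet, and their wealth is 1.

Constants $\kappa$ and $\gamma$, depending only on $(\alpha,\epsilon,\rho)$, are chosen below. For a large $m$ depending on $j$, phase $j$ has three parts:

- (a) $m$ errors with score $u_{j-1}$;
- (b) $\lceil(dm+\kappa\sqrt m)/\epsilon\rceil$ errors with score $u_j$;
- (c) $\lfloor dm/\epsilon\rfloor$ queries with score $u_{j-1}$, the first $i$ of which contain $\lfloor(\theta+\gamma/\sqrt m)\,i\rfloor$ errors.

Asymptotic notation refers to $m\to\infty$. It is uniform over the finitely many histories of earlier phases.

**Step 1: Other thresholds.** Every query in (a) and (b) has $\pi_t=1$, because no threshold above its score is certified. For thresholds above $u_j$, the sum $\Sigma_t$ falls by $d$ in each of these rounds and rises by at most $dm$ during (c). This preserves the invariant.

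Thresholds below $u_j$ have positive wealth and receive $D_t=\epsilon$ throughout the phase. For large $m$, they are certified by the end of (a) and remain so.

**Step 2: Wealth of $u_j$.** From now on, all quantities refer to $u_j$. Since $|D_t|$ is bounded above and away from zero, $c_1m\le V_t\le c_2m$ during (b) and (c), where $c_1,c_2>0$ depend only on $(\epsilon,\rho)$. During (b), $\Sigma_t$ rises in steps of $\epsilon$ to $\kappa\sqrt m+O(1)$.

While $0\le\Sigma_{t-1}\le2\kappa\sqrt m$, the cap on the bet is inactive, and Taylor expansion gives

$$\log(1+\lambda_tD_t)=\frac{\Sigma_t^2}{2V_t}-\frac{\Sigma_{t-1}^2}{2V_{t-1}}-\frac{D_t^2}{2V_{t-1}}+O(m^{-3/2}).$$

Summing from the first positive bet, the log-wealth is at least $\Sigma_t^2/(2V_t)-c_2/(2c_1)-1$. Choose $\kappa$ so that

$$\kappa^2/(8c_2)\ge c_2/(2c_1)+1+\log(1/\alpha).$$

Then $\hat u_t=u_j$ at the end of (b), and for as long afterwards as $\Sigma_t/\sqrt m$ stays in $(\kappa/2,2\kappa)$.

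Until it leaves this band, the queries in (c) have $\pi_t=\rho$. The increments of $\Sigma_t$ are thus the independent variables $\epsilon-Ml_t\xi_t$. By the functional central limit theorem, the rescaled walk converges to a nondegenerate Brownian motion with constant drift, started at $\kappa$. For large $m$, it therefore stays in the band throughout (c) with probability at least some $q_0(\kappa,\gamma,\epsilon,\rho)>0$. Call this a success.

**Step 3: Risk on success.** Put $x_i=(1-\rho)l_i\mathbb I\{U_i<u_j\}-\epsilon$. At the end of the phase,

$$\sum_ix_i=\big((1-\rho)\gamma d/\epsilon-\kappa\big)\sqrt m+O(1).$$

Now consider $\sum_i\lambda_ix_i$. The positive constants $c_3,\dots,c_6$ below do not depend on $\gamma$. No bets occur before (b). Part (b) has $O(\sqrt m)$ positive bets of size $O(m^{-1/2})$, so it contributes at least $-c_3$.

In (c), we have $x_i=(1-\rho)(\gamma/\sqrt m+e_i)$, where the partial sums of the $e_i$ lie in $[-1,0]$. On success, $\lambda_i\ge\kappa/(2c_2\sqrt m)$ and $|\lambda_{i+1}-\lambda_i|\le c_4/m$. Summation by parts shows that (c) contributes at least $c_5\gamma-c_6$.

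For large $\gamma$, both $\sum_ix_i$ and $\sum_i\lambda_ix_i$ are positive, so both risks of $\hat u_t=u_j$ exceed $\epsilon$. Each of the $N-1$ phases succeeds with conditional probability at least $q_0$. ∎

### A.7 Proof of Theorem 5.1

The $\zeta_t$ are independent $\mathrm{Poisson}(\rho_tl_t)$ variables. Fix a finite horizon, and suppose first that all $\rho_t$ and $\rho_tl_t$ are integer multiples of some $\eta>0$.

Split round $t$ into $\rho_t/\eta$ rounds with score $U_t$, of which $\rho_tl_t/\eta$ are errors. Give the new rounds i.i.d. $\mathrm{Poisson}(\eta)$ coins. The criterion becomes a count rule with $\theta=\epsilon$. Its steady level is at most $\delta$, because $n_t\ge\epsilon t$ and $\int z^{S_n}e^{(1-z)\eta n}\mu(dz)$ is a mean-one martingale. The proofs of Theorems 4.1 and 4.2(i) use only that the coins are i.i.d. and nonnegative, so the claim follows.

In general, approximate the finitely many $\rho_t$ and $l_t$ by rationals, and fix $\delta'>\delta$. The probability of each outcome of $(\zeta_t)$ converges. An outcome that violates the claim at level $\delta$ violates it at level $\delta'$ for all sufficiently close approximations. Apply Fatou's lemma, then let $\delta'\downarrow\delta$ and let the horizon tend to infinity. ∎
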